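# Partition-form Games with Pooled Resources: When Stability is Guaranteed in Multi-Echelon Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that merge in a supply chain often run on the resources of a few key members, such as the owner of the cheapest plant or of the strongest brand. What they earn also depends on how their rivals have merged. Even with three firms, every arrangement can then be blocked, and we ask when this is ruled out. We allow any number of agents, use pessimal blocking, and consider arbitrary non-negative worths that depend only on the key members of the operating coalitions. Dropping non-key members is assumed to leave a coalition's key members unchanged.

We characterise the pooling rules under which every such game has a stable configuration. They are exactly the rules for which the agents can be numbered so that each key set is either the coalition's first member or an initial segment of the agents. As a consequence, centralisation is stable in single-product serial and assembly chains with per-unit pricing, constant unit costs and no fixed costs. This holds for any number of echelons and any demand curve for which pricing equilibria exist. If coalitions have at most $d$ key members and the grand coalition is efficient, its worth can be divided so that no coalition can secure more than $2d$ times its share. The factor $2d$ is best possible for every $d\ge2$. Without efficiency no constant factor works, even with two echelons.

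## 1 Introduction

Firms in a supply chain (SC) form alliances both within and across echelons. An alliance removes some mark-ups and some competition, and so it changes the revenues of the firms left outside. Predicting which alliances last is therefore a question about a partition form game.

Wadhwa, Walunj and Kavitha (2024) studied such a game for one supplier and two manufacturers with linear demand. They found that no configuration is stable when the product is essential and the manufacturers are substitutable and of similar strength. With a single manufacturer, the centralised chain is stable. Which structural property separates these two outcomes? Computing equilibria partition by partition is unlikely to tell us, since the worths are complicated even for three firms (Wadhwa and Kavitha, 2026).

We start from one ingredient of their model: for features such as cost and reputation, a coalition takes the best that its members offer. We call the members whose resources are used the *key members*, and the map that selects them the *pooling rule*. The other members still matter, because a coalition that holds them keeps them away from its rivals. We assume that worths are non-negative and determined by the key members of the operating coalitions. Nothing else is assumed about demand, contracts or the sign of the externalities.

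Our first contribution is a complete characterisation (Theorem 1). **A pooling rule guarantees a stable configuration if and only if it is hierarchical**, in the sense of Definition 3. For such rules a recursion constructs the configuration. For every other rule there is a game in which some coalition can always secure at least $3/2$ times its share. The theorem gives stability for three kinds of chain:

- serial and assembly chains of any length;
- horizontal alliances formed in many echelons at once;
- a supplier with many manufacturers, provided at most one of them has a cheaper plant than the supplier's own.

Our second contribution determines how unstable the remaining chains can be (Theorems 2 and 3). A configuration is $\alpha$-stable if no coalition can secure more than $\alpha$ times its share. The smallest $\alpha$ that can always be achieved, over all numbers of agents, is as follows.

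| Pooling rules | Grand coalition efficient | In general |
|---|---|---|
| Hierarchical (includes one key member) | $1$ | $1$ |
| At most $d$ key members, $d\ge2$ | $2d$ | unbounded |

Resources that add up, such as dedicated markets, make every contributor a key member. Our positive results say little about large chains of that kind.

Section 2 gives the model and Section 3 the stability notions. Hierarchical rules are treated in Section 4 and general rules in Section 5. Two constructions are in the Appendix.

**Literature Survey:** Partition form games go back to Thrall and Lucas (1963), and payoffs consistent with a partition to Aumann and Drèze (1974). Known existence results with externalities mostly restrict the payoffs. Examples are the environmental games of Chander and Tulkens (1997), the symmetric common-pool games of Funaki and Yamato (1999), the convex games of Hafalir (2007) and the aggregative games of Stamatopoulos (2018). Abe and Funaki (2017) give balancedness conditions for a given game, and Abe (2019) studies Cournot cartels in which one firm has a cost advantage. Our condition concerns only the pooling rule.

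For supply chains, stability has been analysed in particular models of distribution (Guardiola et al., 2007), assembly (Nagarajan and Sošić, 2009) and successive oligopoly (Gabszewicz and Zanaj, 2015). Closest to our Corollary 2 is Kumoi and Matsubayashi (2014). In their wholesale-price model of a serial chain, integration is stable when firms are pessimistic about contract leadership.

Without externalities, Kaneko and Wooders (1982) characterised the families of permitted coalitions that guarantee stability for all payoffs. Demange (2004) constructed stable outcomes when coalitions must be connected in a tree, and our recursion (2) adapts her guarantee levels. Theorem 1 answers the Kaneko–Wooders question for pooling rules, with externalities and with all coalitions permitted. The additional idea is Lemma 1, by which *overlapping* coalitions can collect their pessimal worths simultaneously.

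For general superadditive games with $n$ players, the worst stability factor is of order $\sqrt n$ (Bachrach et al., 2018). Meir et al. (2013) bound it in terms of the treewidth of a communication network. Our upper bound combines Lemma 1 with a counting argument used for $d$-intervals (Alon, 1998; Bar-Yehuda et al., 2006; Aharoni et al., 2017).

## 2 Model

### 2.1 Coalitions and Partitions

Let $N$ be a set of $n$ agents. A coalition is a non-empty subset of $N$. When the agents operate in a partition $\mathbb P$, each coalition $C\in\mathbb P$ has a worth $w_C^{\mathbb P}\ge0$. Non-negativity reflects the option of not operating. Put
$$V=w_N^{\{N\}},\qquad W=\max_{\mathbb P}\sum_{C\in\mathbb P}w_C^{\mathbb P}.$$
The grand coalition (GC) is *efficient* if $V=W$. For a vector $x$ we write $x(C)=\sum_{i\in C}x_i$.

### 2.2 Pooling of Resources

A *pooling rule* assigns to each coalition $C$ a non-empty set $R(C)\subseteq C$ of key members, subject to the following assumption.

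**A.1** If $R(C)\subseteq C'\subseteq C$, then $R(C')=R(C)$.

This is the outcast property of choice theory (Aizerman and Malishevski, 1981). The *dimension* of the rule is $\max_C|R(C)|$. The following rules satisfy A.1 and have dimension at most $d$.

- **Feature rules.** There are $d$ strict rankings of the agents, say by production cost, operating cost and reputation. An agent is key if it is the coalition's best in at least one ranking.
- **Echelon rules.** The agents are divided into echelons $E_1,\dots,E_d$, each strictly ranked. A coalition uses its best member from each echelon that it meets. This is the feature rule whose $j$-th ranking lists the echelons one after another, starting with $E_j$.
- **Team rules.** There is an ordered list of teams of at most $d$ agents, including all singletons. A coalition uses the first listed team that it contains, for example its cheapest supplier–manufacturer link.

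### 2.3 Worths

Write $R(\mathbb P)=\{R(C):C\in\mathbb P\}$. A game is an *$R$-game* if it satisfies the following assumption.

**A.2** There is a function $u\ge0$ such that $w_C^{\mathbb P}=u\big(R(C),R(\mathbb P)\big)$ whenever $C\in\mathbb P$.

The function $u$ summarises the market game played by the key members, including the choice of equilibrium. Every game with non-negative worths is an $R$-game for the rule $R(C)=C$. This is the rule that fits Wadhwa et al. (2024), because their manufacturers also add up their markets.

## 3 Partition Form Games

We use the stability notion of Wadhwa et al. (2024), together with its approximate version. A *configuration* $(\mathbb P,x)$ consists of a partition and a payoff vector with $x(C)=w_C^{\mathbb P}$ for all $C\in\mathbb P$. The *pessimal worth* of a coalition $K$ is
$$w_K^{pa}=\min_{\mathbb P\ni K}w_K^{\mathbb P}.$$

**Definition 1 (Stability).** For $\alpha\ge1$, a configuration is *$\alpha$-stable* if
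$$\alpha\,x(K)\ge w_K^{pa}\quad\text{for every coalition }K. \tag{1}$$
It is *stable* if it is $1$-stable. A partition is stable if some configuration with that partition is stable.

Applying (1) to singletons shows that $x\ge0$ in every $\alpha$-stable configuration.

**Definition 2 (Conflict).** Coalitions $K$ and $K'$ *conflict*, written $K\sim K'$, if one of them contains a key member of the other. Otherwise they are *compatible*.

Every coalition conflicts with itself. Compatible coalitions may overlap, but only in agents who are key to neither. The next lemma shows that such overlaps cost nothing.

**Lemma 1.** *In an $R$-game, let $K_1,\dots,K_r$ be pairwise compatible. Then some partition $\mathbb P$ contains distinct coalitions $C_t\subseteq K_t$ with*
$$w_{C_t}^{\mathbb P}\ge w_{K_t}^{pa}\qquad(t=1,\dots,r).$$
*In particular, $\sum_t w_{K_t}^{pa}\le W$. If the $K_t$ cover $N$, one can take $\mathbb P=\{C_1,\dots,C_r\}$.*

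*Proof.* Add each uncovered agent to the family as a singleton. This preserves compatibility, so we may assume that the $K_t$ cover $N$.

Put $C_t=K_t\setminus\bigcup_{s<t}K_s$. Compatibility gives $R(K_t)\subseteq C_t\subseteq K_t$. Hence $\mathbb P=\{C_1,\dots,C_r\}$ is a partition, and $R(C_t)=R(K_t)$ by A.1.

Fix $t$ and consider
$$\mathbb P_t=\{K_t\}\cup\{C_s\setminus K_t:s\ne t\}.$$
For $s\neq t$, compatibility gives $R(K_s)\subseteq C_s\setminus K_t\subseteq K_s$. So $\mathbb P_t$ is a partition, and $R(\mathbb P_t)=R(\mathbb P)$ by A.1. Now A.2 gives $w_{C_t}^{\mathbb P}=w_{K_t}^{\mathbb P_t}\ge w_{K_t}^{pa}$. ∎

The counterexamples in Theorems 1–3 come from one construction. Let $\mathcal K$ be a family of coalitions with values $v_K>0$. Say that $K\in\mathcal K$ is *active* at $C\in\mathbb P$ if $R(K)=R(C)$ and $K$ contains no key member of any other coalition of $\mathbb P$. In the *test game* of $(\mathcal K,v)$, the worth $w_C^{\mathbb P}$ is the largest value of a coalition active at $C$, or zero if there is none.

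**Lemma 2.** *The test game is an $R$-game, and the following hold.*

*i) $w_K^{pa}\ge v_K$ for all $K\in\mathcal K$.*

*ii) Coalitions that are active at different members of a partition are compatible.*

*iii) Suppose that $\mathcal K$ is non-empty, its members pairwise conflict, and each agent lies in at most $r$ of them. Then some $R$-game with efficient GC has no $\alpha$-stable configuration for any $\alpha<|\mathcal K|/r$.*

*Proof.* Whether $K$ is active depends only on $R(C)$ and $R(\mathbb P)$, which gives A.2. If $K\in\mathbb P$, then $K$ is active at itself, which gives (i). Part (ii) is immediate from the definition.

For (iii), take all values equal to $1$ and reset $V=1$. This preserves A.2, since only the GC partition has $|R(\mathbb P)|=1$. By (ii), every partition has total worth at most $1$, so the GC is efficient. An $\alpha$-stable configuration therefore satisfies
$$|\mathcal K|\le\alpha\sum_{K\in\mathcal K}x(K)\le\alpha r\,x(N)\le\alpha r. \qquad ∎$$

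## 4 Hierarchical SC

**Definition 3 (Hierarchical rule).** A pooling rule is *hierarchical* if the agents can be numbered $1,\dots,n$ so that, for each coalition $C$,
$$R(C)=\{\min C\}\quad\text{or}\quad R(C)=\{1,\dots,j\}\ \text{ for some } j.$$

Every rule of dimension one is hierarchical. To see this, give the number $1$ to the key member of $N$, the number $2$ to the key member of $N\setminus\{1\}$, and so on. Then A.1 gives $R(C)=\{\min C\}$.

**Theorem 1 [Guaranteed stability].** *For a pooling rule $R$, the following are equivalent.*

*a) $R$ is hierarchical.*

*b) Every $R$-game has a stable configuration.*

*c) In every $R$-game with efficient GC, the GC partition is stable.*

*If $R$ is not hierarchical, then some $R$-game with efficient GC has no $\alpha$-stable configuration for any $\alpha<3/2$.*

*Proof.* **(a) implies (b).** Use the numbering of Definition 3. For $i=n,n-1,\dots,1$, define
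$$y_i=\max_{K:\ \min K=i}\Big(w_K^{pa}-y(K\setminus\{i\})\Big), \tag{2}$$
and let $T_i$ attain the maximum. The choice $K=\{i\}$ shows that $y_i\ge0$. By construction,
$$y(K)\ge w_K^{pa}\ \text{ for all }K,\qquad y(T_i)=w_{T_i}^{pa}\ \text{ for all }i. \tag{3}$$
It remains to find a partition whose coalitions can pay $y$.

Let $\ell_1=1$ and $K_1=T_1$. As long as $K_1,\dots,K_{t-1}$ do not cover $N$, let $\ell_t$ be the smallest uncovered agent and put $K_t=T_{\ell_t}$. Then $\ell_1<\ell_2<\cdots$, and the process ends with a cover of $N$.

We claim that $K_s$ and $K_t$ are compatible for $s<t$. Since $1\notin K_t$, we have $R(K_t)=\{\ell_t\}$, and $\ell_t\notin K_s$ by its choice. In the other direction, $R(K_s)$ is either $\{\ell_s\}$ or an initial segment that omits $\ell_t$. In both cases all its members are smaller than $\ell_t=\min K_t$, so none lies in $K_t$. This proves the claim.

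Lemma 1 now gives a partition $\mathbb P=\{C_t\}$ with
$$y(C_t)\le y(K_t)=w_{K_t}^{pa}\le w_{C_t}^{\mathbb P}.$$
Pay each agent $y_i$, and let each coalition share its non-negative remainder equally. The resulting configuration has $x\ge y$, so it is stable by (3).

**(b) implies (c).** If the GC is efficient, a stable configuration has $x(N)\le V$. Raising payoffs until they sum to $V$ preserves (1).

**(c) implies (a), and the last assertion.** Call three pairwise conflicting coalitions with no common agent a *triangle*. If a triangle exists, Lemma 2(iii) gives an $R$-game with efficient GC and no $\alpha$-stable configuration for $\alpha<3/2$. So it suffices to show that a rule without triangles is hierarchical. We may assume $n\ge2$.

*Step 1: numbering the agents.* For distinct agents, write $i\succ j$ if $R(\{i,j\})=\{i\}$. This relation is asymmetric. Call $z$ *last* in a set $X$ if $a\succ z$ for every other $a\in X$.

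The three pairs inside a triple do not form a triangle, so two of them are compatible. Their common agent is key to neither pair. Thus every triple has a last agent.

By induction, so does every larger set. Let $z$ be last in $X$, and add an agent $z'$. If $z'\succ z$, then $z$ is still last. Otherwise, take any $a\in X\setminus\{z\}$. The last agent of $\{a,z,z'\}$ is not $z$, and it is not $a$ because $a\succ z$. So it is $z'$. As $a$ was arbitrary, $z'$ is last in $X\cup\{z'\}$.

Give the number $n$ to the last agent of $N$, remove it, and repeat until two agents remain. Number these two so that $1\in R(\{1,2\})$. Then
$$i\in R(\{i,j\})\quad\text{whenever }i<j. \tag{4}$$

*Step 2: the key sets.* Let $A=R(C)$. Suppose first that $A=\{j\}$. If $i=\min C$ were smaller than $j$, then A.1 would give $R(\{i,j\})=\{j\}$, contrary to (4). So $A=\{\min C\}$.

Now suppose that $|A|\ge2$. Let $j=\max A$ and pick $i\in A\setminus\{j\}$. If $A\ne\{1,\dots,j\}$, choose $h<j$ outside $A$ and consider
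$$A,\qquad\{h,i\},\qquad\{h,j\}.$$
By A.1 we have $R(A)=A$, so both pairs conflict with $A$. By (4), $h$ is key to $\{h,j\}$, so the pairs conflict with each other. The three coalitions have no common agent, so they form a triangle. This contradiction shows that $A=\{1,\dots,j\}$. ∎

**Corollary 1.** *A feature rule guarantees a stable configuration if and only if all its rankings coincide from the third place downwards.*

*Proof.* A hierarchical rule has $R(\{i,j\})=\{i\}$ whenever $i<j$ and $j\ge3$. Every ranking must then put $i$ above $j$. Conversely, suppose that the rankings coincide from the third place, and number the agents by the first ranking. Then each key set is $\{\min C\}$ or $\{1,2\}$. ∎

**Remarks:** A chain with one supplier and one manufacturer is hierarchical. With two manufacturers it is not, since the pairs $\{S,M_1\}$ and $\{S,M_2\}$ both consist entirely of key members. The guarantee is therefore lost exactly where Wadhwa et al. (2024) found instability. It would be lost even if merged manufacturers did not add up their markets.

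For feature rules, a merger creates no new key member. In the test games, a merger among rivals therefore never hurts a coalition. So Corollary 1 remains true if one considers only games with non-negative externalities. In those games the pessimal worth is attained against singletons, as in the $\gamma$-core of Chander and Tulkens (1997).

### 4.1 Serial and Assembly Chains

Suppose that each of $n$ firms contributes an indispensable component or stage to one product. Unit costs are constant and sum to $c$, and there are no fixed costs. Firm $i$ quotes its price in round $t_i$, where $t_1\le\dots\le t_n$, after observing earlier rounds. Several firms may share a round, as the suppliers of an assembler do.

A coalition $C$ quotes one margin $m_C\ge0$, in the round of its earliest member. It earns
$$m_C\,D\Big(c+\sum_{C'\in\mathbb P}m_{C'}\Big),$$
where $D\ge0$ is the demand curve. This pricing game depends only on the set $\{\min C:C\in\mathbb P\}$. For each such set, assume that the game has a subgame-perfect equilibrium, pure or mixed, and fix one to define the worths.

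**Corollary 2.** *In this model the GC partition is stable, for every $n$, every order of moves, every such demand curve and every choice of equilibria.*

*Proof.* The game is an $R$-game with $R(C)=\{\min C\}$. The GC is efficient, because it can quote the sum of any margins. Apply Theorem 1. ∎

Reversing the numbering gives the same result when a coalition quotes in the round of its latest member.

As an illustration, take linear demand and distinct rounds. The $t$-th of $r$ coalitions then earns $2^{2-t-r}V$, so $w_K^{pa}=2^{1-\min K-n+|K|}V$. Recursion (2) gives the stable shares $3V/4^i$ for $i<n$, and $V/4^{n-1}$ for the last firm.

### 4.2 Horizontal Alliances

Consider an echelon rule, and permit only coalitions that lie inside one echelon. Partitions, blocking coalitions and pessimal worths are all restricted accordingly.

**Corollary 3.** *Under A.2, this restricted game has a stable configuration, for any number of echelons and firms.*

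*Proof.* Number the agents echelon by echelon, best first. Then $R(C)=\{\min C\}$ for permitted coalitions. Repeat the proof that (a) implies (b), maximising in (2) over permitted coalitions. Every coalition constructed in Lemma 1 is a subset of some $K_t$, and so is permitted. ∎

Thus a stable configuration exists even though an alliance in one echelon may change prices in all the others.

### 4.3 Supplier with an In-house Plant

Consider a supplier $S$ and manufacturers $M_1,\dots,M_k$ of the same good, with unit costs $c_1\le\dots\le c_k$. The supplier also owns a plant with unit cost $c_S$. All coalitions are permitted, and each runs its cheapest plant. Ties go to $S$, and then to the smaller index. The key members of a coalition are the owner of that plant and, if present, the supplier.

**Corollary 4.** *Assume A.2 and $c_S\le c_2$. Then a stable configuration exists. If the GC is efficient, the GC partition is stable.*

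*Proof.* Number the agents in the order $S,M_1,\dots,M_k$. Every key set is then $\{\min C\}$ or $\{1,2\}$. Apply Theorem 1. ∎

The market in Theorem 4 below shows that the conclusion can fail without the in-house plant.

## 5 Stability Results – General SC

### 5.1 Efficient Grand Coalition

**Theorem 2 [Sharp factor].** *Let $d\ge2$.*

*i) In every $R$-game of dimension at most $d$, there is $y\ge0$ with $y(N)\le2dW$ and $y(K)\ge w_K^{pa}$ for all $K$. If the GC is efficient, the GC partition has a $2d$-stable configuration.*

*ii) For every $\alpha<2d$, some game with a team rule of dimension $d$ and efficient GC has no $\alpha$-stable configuration.*

*iii) For every $\alpha<d+\sqrt{d(d-1)}$, some game with a $d$-echelon rule and efficient GC has no $\alpha$-stable configuration.*

*Proof.* We prove (i) here. Parts (ii) and (iii) are proved in the Appendix.

By linear programming duality, the least possible $y(N)$ equals $\sum_K\lambda_Kw_K^{pa}$ for some $\lambda\ge0$ with
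$$\sum_{K\ni i}\lambda_K\le1\quad\text{for all }i. \tag{5}$$
Let $\mathcal H$ be a non-empty family of coalitions with positive $\lambda_K$. In each conflicting pair, one coalition contains a key member of the other. Summing over ordered pairs and using (5), we get
$$\sum_{K\in\mathcal H}\lambda_K\sum_{K'\in\mathcal H:\,K'\sim K}\lambda_{K'}\ \le\ 2\sum_{K\in\mathcal H}\lambda_K\sum_{i\in R(K)}\ \sum_{K'\ni i}\lambda_{K'}\ \le\ 2d\sum_{K\in\mathcal H}\lambda_K.$$
So for some $K\in\mathcal H$, the members of $\mathcal H$ that conflict with $K$ have total weight at most $2d$. This total includes $K$ itself.

Starting from the whole support of $\lambda$, put such a coalition last, remove it, and repeat. This orders the support as $K_1,\dots,K_r$ with
$$\sum_{s\le t:\ K_s\sim K_t}\lambda_{K_s}\le2d\quad\text{for all }t. \tag{6}$$

For $t=1,\dots,r$, choose a finite union of intervals $J_t\subseteq[0,2d)$ of total length $\lambda_{K_t}$. Require it to avoid $J_s$ whenever $s<t$ and $K_s\sim K_t$. There is enough room by (6).

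For each $z$, the coalitions $K_t$ with $z\in J_t$ are pairwise compatible. Lemma 1 gives
$$\sum_t\lambda_{K_t}w_{K_t}^{pa}=\int_0^{2d}\sum_{t:\,z\in J_t}w_{K_t}^{pa}\,dz\le2dW.$$
If $V=W$, the GC can pay $y/(2d)$ and share the remainder equally. ∎

**Remarks:** By (i) and (iii), the best factor for feature and echelon rules lies between $d+\sqrt{d(d-1)}$ and $2d$. The gap is less than $0.6$. We have not determined the exact value for these two subclasses.

### 5.2 Inefficient Grand Coalition

Theorem 2(i) shows that the best partition always earns enough in total to pay $y/(2d)$. However, a configuration allows no transfers between coalitions. This restriction destroys the bound.

**Theorem 3 [No factor without efficiency].** *For every $\alpha\ge1$, some game with a two-echelon rule has no $\alpha$-stable configuration.*

*Proof.* Fix an integer $k>3\alpha$ and put $h=k^3$. From best to worst, the suppliers are $S_1,\dots,S_h,S_a,S_b$, and the manufacturers are $M_b,M_1,\dots,M_h,M_a$. Take the test game of the following family.

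| Coalition | Key members | Value |
|---|---|---|
| $K_i=\{S_i,M_i,S_a\}$, for $1\le i\le h$ | $S_i,M_i$ | $1$ |
| $K_a=\{S_a,M_a,S_b\}$ | $S_a,M_a$ | $k$ |
| $K_b=\{S_b,M_b,M_1,\dots,M_h\}$ | $S_b,M_b$ | $k^2$ |

The key sets are distinct, and coalitions in different rows conflict. By Lemma 2(ii), if $K_a$ or $K_b$ is active in a partition, then it is the only active coalition. Suppose that $(\mathbb P,x)$ is $\alpha$-stable. There are three cases.

- **Neither $K_a$ nor $K_b$ is active.** Every worth in $\mathbb P$ is at most $1$, and hence so is every payoff. Thus $k\le\alpha\,x(K_a)\le3\alpha$.
- **$K_a$ is active.** Then $x(N)=k$, so $k^2\le\alpha\,x(K_b)\le\alpha k$.
- **$K_b$ is active.** The only coalition with positive worth has $S_b$ as its best supplier. It does not contain $S_a$, so $S_a$ receives nothing. Apart from $S_a$, the $K_i$ are disjoint. Hence $k^3\le\alpha\sum_ix(K_i)\le\alpha k^2$.

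Each case contradicts $k>3\alpha$. ∎

**Remarks:** Externalities are essential to Theorem 2(ii) and to Theorem 3. Suppose instead that a coalition's worth depends only on its own key set. Repeatedly form the most valuable key set among the remaining agents, and split its worth equally. For any $K$, the first formed coalition that meets $R(K)$ is worth at least as much as $K$. The configuration is therefore $d$-stable, whether or not the GC is efficient.

### 5.3 Identical Firms

The counterexamples so far use abstract worths. We end with a class whose worst case is approached by an ordinary market.

Under an echelon rule, let the *type* of a coalition be the set of echelons that it meets. Say that firms are *identical within echelons* if $w_C^{\mathbb P}$ depends only on the type of $C$ and the multiset of types in $\mathbb P$.

**Theorem 4.** *Suppose that there are $d$ echelons, firms are identical within echelons, and the GC is efficient. Dividing $V$ equally among echelons, and then equally within each, is $d$-stable. For $d=2$ no smaller factor can be guaranteed, even with one supplier, price-competing manufacturers and isoelastic demand.*

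*Proof.* Fix $K$, and put $n_j=|E_j|$ and $k_j=|K\cap E_j|$. Among the echelons that $K$ meets, let $j$ minimise $n_j-k_j$. The outsiders can form $n_j-k_j$ disjoint coalitions of the same type as $K$. In the resulting partition each of them earns as much as $K$. Therefore
$$w_K^{pa}\le\frac{V}{n_j-k_j+1}\le\frac{k_jV}{n_j}\le d\,x(K).$$
The middle inequality is equivalent to $(k_j-1)(n_j-k_j)\ge0$.

For the lower bound, take one supplier $S$ with unit cost $c>0$, and a set $\mathbb M$ of $k\ge2$ manufacturers with zero production cost. They sell the same good, whose demand is $p^{-\eta}$ with $\eta>1$. The supplier's coalition quotes a wholesale price or refuses to supply, and the sellers then compete in prices. The GC earns the monopoly profit $V$ and is efficient.

Each pair $\{S,M_i\}$ secures $V$ by refusing to supply. Next consider $\mathbb M$, and put $\mu=\eta/(\eta-1)$. At wholesale price $q$, this coalition charges $\mu q$ and earns a profit proportional to $q^{1-\eta}$. The supplier then chooses $q=\mu c$, so $w_{\mathbb M}^{pa}=\mu^{1-\eta}V$. Any $\alpha$-stable configuration satisfies
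$$V\ge x(N)=\frac1k\sum_i x(\{S,M_i\})+\Big(1-\frac1k\Big)x(\mathbb M)\ge\frac V\alpha\Big(1+\Big(1-\frac1k\Big)\mu^{1-\eta}\Big).$$
As $k\to\infty$ and $\eta\downarrow1$, this lower bound on $\alpha$ tends to $2$. ∎

## 6 Conclusions

Under pessimal blocking, the way coalitions pool their resources decides whether stability is guaranteed. A hierarchical rule gives a stable configuration in every market that satisfies A.2, and no other rule does. Long chains of indispensable firms and purely horizontal alliances fall on the stable side. The guarantee is lost once vertical and horizontal alliances can compete for the same firms without a common ranking.

Outside the hierarchical case, an efficient grand coalition keeps the instability within a factor of twice the number of key members. Without efficiency, no constant bound holds. The exact factor for feature rules remains open, as does the treatment of resources that add up.

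## Appendix

**Proof continued, Theorem 2.** In both parts we construct a large family of pairwise conflicting coalitions and apply Lemma 2(iii). Write $[d]=\{1,\dots,d\}$, and let $m$ be a positive integer.

**Part (ii).** Put $L=2dm+1$, and let the set of agents be $\mathbb Z_L\times[d]$. List the teams $T_v=\{v\}\times[d]$ first, in any order, and then the singletons. Define
$$K_v=T_v\cup\big\{\big(v+(j-1)m+s,\ j\big):\ j\in[d],\ 1\le s\le m\big\}.$$

The offsets $(j-1)m+s$ take each value in $\{1,\dots,dm\}$ exactly once. So $K_v$ consists of $T_v$ and one member from each of $T_{v+1},\dots,T_{v+dm}$. Since $d\ge2$, it contains no other complete team $T_{v'}$, and $R(K_v)=T_v$.

For $v\ne v'$, one of $v-v'$ and $v'-v$ lies in $\{1,\dots,dm\}$ modulo $L$. Hence $K_v\sim K_{v'}$. Each agent belongs to exactly $m+1$ of these coalitions. Lemma 2(iii) rules out every $\alpha<(2dm+1)/(m+1)$, and this ratio tends to $2d$.

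**Part (iii).** We decompose a complete graph into degenerate graphs. Klein and Schönheim (1993) studied this problem, and the same constant arises there. We give a direct construction.

Let $X$ be the disjoint union of sets $A_1,\dots,A_d$, each of size $m$, and of $B=\{0,\dots,b-1\}$, where $b=\lfloor m\sqrt{d(d-1)}\rfloor$. Order $j$ on $X$ lists $A_j$ first, then $B$ in increasing order, and then the remaining elements. Echelon $j$ is $X\times\{j\}$, ranked by order $j$.

Give each pair of elements of $X$ a colour in $[d]$, and define
$$K_v=(\{v\}\times[d])\ \cup\ \big\{(v',j):\ \{v,v'\}\text{ has colour }j\text{ and }v\text{ precedes }v'\text{ in order }j\big\}.$$
Then $R(K_v)=\{v\}\times[d]$, and the $K_v$ pairwise conflict. Agent $(v,j)$ lies in $1+Z_{v,j}$ of them, where $Z_{v,j}$ counts the predecessors of $v$ in order $j$ that are joined to $v$ in colour $j$.

Choose the colours independently, as follows.

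- A pair inside $A_i$ gets colour $i$.
- A pair joining $A_i$ and $A_{i'}$, with $i\ne i'$, gets colour $i$ or $i'$ with probability $1/2$ each.
- A pair inside $B$ gets a uniformly random colour.
- A pair joining $A_i$ to $t\in B$ gets colour $i$ with probability $1-t/(dm)$. It gets each other colour with probability $t/(d(d-1)m)$.

If $v\in A_j$, then $Z_{v,j}<m$. If $v=t\in B$, then
$$\mathbb E Z_{v,j}=m\Big(1-\frac{t}{dm}\Big)+\frac td=m.$$
If $v\in A_i$ with $i\ne j$, then
$$\mathbb E Z_{v,j}=\frac m2+\sum_{t<b}\frac{t}{d(d-1)m}\le\frac m2+\frac{b^2}{2d(d-1)m}\le m.$$

Each $Z_{v,j}$ is a sum of at most $|X|\le2dm$ independent indicators. By Hoeffding's inequality, it exceeds $m+m^{2/3}$ with probability at most $\exp(-m^{1/3}/d)$. There are at most $2d^2m$ agents. So for large $m$, some colouring has $Z_{v,j}\le m+m^{2/3}$ for all $v$ and $j$. Lemma 2(iii) then rules out every
$$\alpha<\frac{dm+b}{1+m+m^{2/3}},$$
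and this ratio tends to $d+\sqrt{d(d-1)}$. ∎
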